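# When can the two tuning parameters of an elliptical generator estimator be learned from the data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebscher's estimator of the generator of an elliptical distribution depends on a bandwidth $h$ and on a parameter $a$ that acts near the center. Ryan and Derumigny optimized them at a fixed point and left open the minimization of the mean integrated squared error (MISE). We compute this MISE for generators such as the Gaussian one and find that the optimal $a$ tends to zero. We then ask whether the smallest MISE can be reached without knowing the generator. For bounded, $k$ times continuously differentiable generators in dimension $d\ge3$, this is possible if and only if $d\le 3k+2$. In the Hölder scale, the critical smoothness is $(2d-5)/6$. Above it, one data-driven choice of $(h,a)$ is asymptotically optimal for every generator, and below it no estimator of any kind is. A second sharp threshold, at smoothness $3/2$, separates an at most polylogarithmic loss from a polynomial one.

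## 1 Introduction

A random vector $\mathbf X\in\mathbb R^d$ is elliptical with generator $g:\mathbb R_+\to\mathbb R_+$ if it has the density
$$|\Sigma|^{-1/2}g\big((\mathbf x-\mu)^\top\Sigma^{-1}(\mathbf x-\mu)\big).$$
The only functional parameter is univariate, which is the main statistical appeal of the model. We take $\mu$ and $\Sigma$ as known and assume $d\ge3$. Put $D=d/2$, $\gamma=D-1$ and $s_d=\pi^{D}/\Gamma(D)$. For an i.i.d. sample, the variables $\xi_i=(\mathbf X_i-\mu)^\top\Sigma^{-1}(\mathbf X_i-\mu)$ have density $s_d\,\xi^\gamma g(\xi)$.

Stute and Werner [15] introduced a kernel estimator of $g$. To keep it bounded at the center, Liebscher [10] modified it into
$$\widehat g_{n,h,a}(\xi)=\frac{1}{n s_d\, r_a(\xi)^{\gamma}}\sum_{i=1}^n\Big[K_h\big(\psi_a(\xi)-\psi_a(\xi_i)\big)+K_h\big(\psi_a(\xi)+\psi_a(\xi_i)\big)\Big],$$
where

- $h,a>0$ are the tuning parameters, $r_a(\xi)=(a^D+\xi^D)^{1/D}$ and $\psi_a=r_a-a$;
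- $K_h=K(\cdot/h)/h$, and $K$ is an even Lipschitz probability density supported in $[-1,1]$ and non-increasing on $\mathbb R_+$.

A sieve alternative is given in [1]. Ryan and Derumigny [13] studied the choice of $(h,a)$ at a fixed $\xi>0$. In their Section 6.2 they leave open the computation and minimization of
$$\operatorname{MISE}_n(h,a)=\mathbb E\int_0^\infty(\widehat g_{n,h,a}-g)^2,$$
a criterion used in the simulations of [4, 13]. Write $M_n^*(g)=\inf_{h,a>0}\operatorname{MISE}_n(h,a)$. We call a sequence of estimators $\widetilde g_n$ *asymptotically optimal at $g$* if
$$\limsup_{n\to\infty}\frac{R_n(g)}{M_n^*(g)}\le1,\qquad R_n(g):=\mathbb E\int_0^\infty(\widetilde g_n-g)^2 .$$

For the ordinary kernel estimator, Stone [14] proved that cross-validation is asymptotically optimal for every bounded density, with no smoothness assumption. Rigollet and Tsybakov [12] obtained sharp oracle inequalities by aggregation, and Devroye and Lugosi [5] came within a factor 3 of the best bandwidth in $L^1$ for every density. Data-driven shifted power transformations, of which $\psi_a$ is an instance, go back to Wand, Marron and Ruppert [16].

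These results do not cover our problem. In terms of the density of $\xi_1$, our loss has the singular weight $\xi^{-2\gamma}$, much as in regression with a degenerate design [8]. Cross-validation then involves the weights $\xi_i^{-\gamma}$, whose variance is infinite for the Gaussian generator when $d\ge4$. The closest negative result we know is due to Devroye and Lugosi [6], who showed that an arbitrary bandwidth *function* cannot be tuned. Here the obstruction appears with only two real parameters.

Let $\mathcal G^s$ be the set of bounded generators that are of class $C^s$ on compact subsets of $[0,\infty)$, in the Hölder sense when $s$ is not an integer. Put
$$s^*=\frac{2d-5}{6}.$$
Our main results are summarized below. The positive statements hold for data-driven choices of $(h,a)$, and the negative ones hold for all estimators.

| Smoothness | Behavior of $R_n/M_n^*$ on $\mathcal G^s$ |
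|---|---|
| $s>s^*$ | $\limsup\le1$ is attained for all $g$ |
| $3/2\le s<s^*$ | $\limsup>1$ for some $g$, but $O(\log^4n)$ is attained for all $g$ |
| $s<\min(3/2,s^*)$ | for some $g$, the ratio exceeds a power of $n$ infinitely often |

The smoothness needed for tuning thus grows linearly with the dimension, although the unknown function is univariate. Section 2 computes the MISE and its minimizers, Section 3 gives the selection rules, and Section 4 gives the lower bounds. All proofs are in the Appendix.

**Notations.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R_+)$, and $\|\cdot\|_I$ is the norm of $L^2(I)$. The random variable $W$ has density $K$ and is independent of the data. To $\theta=(h,a)$ we attach
$$\delta=\psi_a^{-1}(h),\qquad b=h/\psi_a(1).$$
These measure the width of the smoothing window at the center and near $\xi=1$. We put $\ell=\lceil\log n\rceil$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,K,g$ but not on $n,h,a$.

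## 2 MISE and optimal choice of $h$ and $a$

Define, for $u\ge0$,
$$B_1(u)=\mathbb E|u^D+W|^{1/D}-u,\qquad B_2(u)=\mathbb E|u^D+W|-u^D .$$
We have $B_2(0)>0$ and $B_2=0$ on $[1,\infty)$. On $(1,\infty)$, the function $B_1$ is negative and $O(u^{1-d})$. Hence $B_1$ and $B_2$ are linearly independent elements of $L^2(\mathbb R_+)$. The next theorem covers the Gaussian and Student generators and is proved in Section A.

**Theorem 1.** *Let $g\in\mathcal G^2$ satisfy $g(0)>0$, $g'(0)\ne0$ and $g',g''\in L^2$. As $\delta\to0$ and $h/a\to0$,*
$$\operatorname{MISE}_n(h,a)\sim\delta\,\Big\|g'(0)\,\delta B_1+\gamma g(0)\frac ha B_2\Big\|^2+\frac{\int K^2}{s_d\,nh}\int_0^\infty g\,r_a^{-\gamma}.\tag{1}$$
*The minimum $M_n^*$, and every sequence $(h,a)$ whose MISE is $O(M_n^*)$, have the following exact orders.*

| | $M_n^*$ | $h$ | $a$ |
|---|---|---|---|
| $d=3$ | $n^{-9/13}$ | $n^{-4/13}$ | $n^{-1/13}$ |
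| $d=4$ | $(\log n/n)^{2/3}$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/9}$ |
| $d\ge5$ | $n^{-6d/(d+2)^2}$ | $n^{-4(d-1)/(d+2)^2}$ | $n^{-2(d-2)/(d+2)^2}$ |

*For any fixed $a$, the smallest MISE has the larger order $n^{-6/(d+6)}$.*

At a fixed $\xi>0$, the rate found in [13] is free of $d$ and the optimal $a$ is free of $n$. Neither property survives integration, because the whole leading bias comes from the center. The simulations of [13] evaluate the error on $[0.1,5]$, which leaves the center out.

## 3 Data-driven choice of the tuning parameters

### 3.1 An asymptotically optimal choice

Set aside $2\ell^2+1$ blocks of $\lfloor n/\ell^3\rfloor$ observations. The remaining $m\sim n$ observations form the training sample, and we write $u_\theta=\widehat g_{m,h,a}$. For $\phi\in L^2$, let $\widehat I(\phi)$ be the median over the blocks of the averages of $\phi(\xi_i)/(s_d\xi_i^\gamma)$. It estimates $\langle\phi,g\rangle$. We use it in pairwise comparisons, as in the median-of-means procedures of [9, 11].

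Let $A=n^\nu$, where $\nu=\nu(d)$ is the integer of Lemma E.3. The grid $\Theta_n$ consists of the pairs $(h,a)$ with $a=e^{i/A}$, $i\in\mathbb Z$, $|i|\le A\log A$, and $b\in\{1/A,2/A,\dots,1\}$.

The blocks cannot validate a candidate very close to the center. There we either extrapolate $g$ or use the rigidity of the candidates themselves, which is measured by
$$\omega_\theta=\sup_{[0,\delta]}\big|u_\theta-u_\theta(0)(a/r_a)^\gamma\big| .$$

**Algorithm 1.** Put $\Lambda=\exp\sqrt{\log n}$ and $z=n^{-1/(2d)}$.

1. Let $\widehat F$ be the proportion of training observations in $[0,z]$. Let $\hat\jmath$ be the least integer $j\in[0,s^*)$ such that $\widehat F\ge z^{j+D}/\ell$, and set $\bar g(\xi)=(\hat\jmath+D)\widehat F\xi^{\hat\jmath}/(s_dz^{\hat\jmath+D})$. If there is no such integer, set $\hat\jmath=s^*$ and $\bar g=0$.

2. Set $x_0=\Lambda^6n^{-1/(\hat\jmath+D)}$ and $p_0=\Lambda^{-1}n^{-(2\hat\jmath+1)/(\hat\jmath+D)}$. Set
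$$p_\theta=\frac{\ell^{3d}}{n\delta^\gamma}+\frac{\delta\omega_\theta^2}{\ell}\quad\text{if }h\le a,\qquad p_\theta=\infty\quad\text{otherwise.}$$
Call $\theta$ *flat* if $p_\theta<p_0$, and let $\operatorname{pen}(\theta)=\min(p_0,p_\theta)$.

3. For $\theta,\theta'\in\Theta_n$, let $\Delta=u_\theta-u_{\theta'}$. If both are flat, put $x=\min(\delta,\delta')/\ell^3$ and
$$T(\theta,\theta')=\int_x^\infty(u_\theta^2-u_{\theta'}^2)-2\widehat I(\Delta\mathbf 1_{[x,\infty)}).$$
Otherwise put
$$T(\theta,\theta')=\|u_\theta\|^2-\|u_{\theta'}\|^2-2\int_0^{x_0}\Delta\,\bar g-2\widehat I(\Delta\mathbf 1_{[x_0,\infty)}).$$

4. Return $u_{\hat\theta}$, where $\hat\theta$ minimizes $\max_{\theta'}\{T(\theta,\theta')+\operatorname{pen}(\theta)-\operatorname{pen}(\theta')\}$.

**Theorem 2.** *Let $g$ be a bounded generator. Suppose that, for some $\alpha>0$, one of the following holds as $\xi\to0$:*

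- *$g(\xi)=c_0\xi^j(1+O(\xi^\alpha))$, with $c_0>0$ and an integer $0\le j<s^*$;*
- *$g(\xi)=O(\xi^{s^*+\alpha})$.*

*Then Algorithm 1 is asymptotically optimal at $g$. In particular, this holds for all $g\in\mathcal G^s$ with $s>s^*$. It also holds, in every dimension, for all $g\in\mathcal G^s$ with $s>0$ and $g(0)>0$.*

This theorem is proved in Section B. The two special cases follow from Taylor's formula, since $s^*$ is never an integer. The algorithm does not use $s$, and no smoothness is needed away from the center.

### 3.2 A choice that is optimal up to logarithms

If a logarithmic factor is allowed, a smoothness that does not depend on $d$ is enough. The selection rule and the proof are given in Section C.

**Theorem 3.** *There is a data-driven $\check\theta\in\Theta_n$ such that $\mathbb E\|u_{\check\theta}-g\|^2=O(\log^4n)\,M_n^*(g)$ for every bounded generator with $g(\xi)=c_0+c_1\xi+O(\xi^{3/2})$ as $\xi\to0$.*

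## 4 Limits of data-driven choices

Let $\mathcal G_0$ be the set of $C^\infty$ generators with compact support in $(0,2)$. Let $\mathcal X^s\subset\mathcal G^s$ be its closure in $C^s[0,2]$. This is a complete metric space, so its residual subsets are dense. The following theorem is proved in Section D.

**Theorem 4.** *Let $0\le s<s^*$, and let $(\widetilde g_n)$ be any sequence of estimators.*

*(i) There is $c_*=c_*(d,K)>1$ such that $\limsup_nR_n(g)/M_n^*(g)\ge c_*$ on a residual subset of $\mathcal X^s$.*

*(ii) Suppose also that $s<3/2$, and let*
$$0<\kappa<\kappa_{d,s}:=\min\Big\{\frac{2(2d-5-6s)}{5d(2s+1)},\ \frac{2(3-2s)}{16s+d(2s+5)}\Big\}.$$
*Then $R_n(g)>n^\kappa M_n^*(g)$ for infinitely many $n$, on a residual subset of $\mathcal X^s$.*

The value $s^*$ has a simple interpretation. A generator of size $\xi^s$ produces only $O(1)$ observations below $n^{-1/(s+D)}$, and its squared norm there is of order $n^{-(2s+1)/(s+D)}$. On the other hand, $M_n^*$ can be as small as $n^{-4/5}$, and
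$$\frac{2s+1}{s+D}<\frac45\iff s<s^*.\tag{2}$$
Theorems 2 and 4 settle all integer orders of smoothness.

**Corollary 5.** *Let $k\ge0$ and $d\ge3$ be integers. An estimator that is asymptotically optimal at every $g\in\mathcal G^k$ exists if and only if $d\le3k+2$.*

## 5 Extensions and open problems

We do not decide the boundary case $s=s^*$. We also do not know whether $\log^4n$ can be replaced by a constant in Theorem 3, or whether $\kappa_{d,s}$ is the best exponent.

Theorem 4 remains valid for estimators that are not told $\mu$ and $\Sigma$, whereas our proofs of Theorems 2 and 3 use these parameters. Finally, the grid and the logarithmic factors in Algorithm 1 were chosen for the proof. We make no claim about its behavior in moderate samples.

# Appendix

We first record some formulas used throughout. The lemmas of Section E depend only on these.

The derivative $\psi_a'=(\xi/r_a)^\gamma$ increases and $\psi_a'/\xi^\gamma$ decreases, so $1\le\xi\psi_a'/\psi_a\le D$. Hence, for $u\ge1$,
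$$u\psi_a(\xi)\le\psi_a(u\xi)\le u^D\psi_a(\xi),\qquad \delta^D/D\le h(a+h)^\gamma\le\delta^D.\tag{3}$$
Also $\delta\le a+h$ and $h\le b$, and $\delta\le b^{1/D}$ when $b\le1$.

Write $\widehat g_{n,h,a}=n^{-1}\sum_iH(\cdot,\xi_i)$ and $L\varphi=\int H(\cdot,y)\varphi(y)s_dy^\gamma dy$. Then $\mathbb E\widehat g_{n,h,a}=Lg$ and $\int H(\xi,y)s_d\xi^\gamma d\xi=1$. The density of $\psi_a(\xi_1)$, extended evenly, is $\rho(t)=s_d(a+|t|)^\gamma g(\psi_a^{-1}(|t|))$. With $t=\psi_a(\xi)$,
$$(Lg-g)(\xi)=\frac{(K_h*\rho-\rho)(t)}{s_d\,r_a(\xi)^{\gamma}},\qquad r_a^{-2\gamma}\,d\xi=(\xi r_a)^{-\gamma}\,dt.\tag{4}$$
Finally, put
$$q(y)=h^{-1}\big[(y\vee\delta)\,r_a(y\vee\delta)\big]^{-\gamma},\qquad V=\frac{\mathbb Eq(\xi_1)}n\ge\frac{s_d}{nh}\int_\delta^\infty g\,r_a^{-\gamma}.\tag{5}$$
If $H(\xi,y)\neq0$, then $\xi\vee\delta$ and $y\vee\delta$ are within a factor 2 of each other, by (3). Therefore
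$$\|H(\cdot,y)\|^2\gtrsim q(y),\qquad\sup_{\xi\ge\delta}H(\xi,y)\xi^{-\gamma}\lesssim q(y).\tag{6}$$

## A Proof of Theorem 1

Put $\eta=h/a$, so that $\eta\asymp(\delta/a)^D$. Fix $R\ge2$.

**Step 1. Bias at the center.** Uniformly for bounded $w$, we have $\psi_a^{-1}(h|w|)=\delta|w|^{1/D}(1+O(\eta))$. Hence
$$\frac{\rho(hw)}{s_da^\gamma}=g(0)+g'(0)\delta|w|^{1/D}+\gamma g(0)\eta|w|+o(\delta+\eta).$$
Since $\psi_a(\delta u)/h\to u^D$, formula (4) gives, uniformly for $u\le R$,
$$(Lg-g)(\delta u)=g'(0)\delta B_1(u)+\gamma g(0)\eta B_2(u)+o(\delta+\eta).$$

**Step 2. Bias elsewhere.** The map $\xi(t)=\psi_a^{-1}(t)$ satisfies $\xi'\ge1$ and $|\xi''|\le\gamma\xi'^2/\xi$. By convexity of $\psi_a$, we have $h\xi'\le\delta$ when $\xi\ge\delta$. Differentiating $\rho$ twice gives, in that range,
$$h^2r_a^{-\gamma}|\rho''|\lesssim\delta^2\big(|g''|+|g'|/\xi\big)+h^2g/r_a^2 .$$
For $t\ge2h$, Taylor's formula gives $(K_h*\rho-\rho)^2(t)\lesssim h^3\int_{t-h}^{t+h}\rho''^2$. The weight in (4) varies by a bounded factor on $[t-h,t+h]$, and $g'$ is bounded. Hence
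$$\int_{R\delta}^\infty(Lg-g)^2\lesssim\delta^4+\delta^3/R+h^4/a^3 .$$
The last term has order $\delta\eta^{4-1/D}=o(\delta\eta^2)$. By linear independence of $B_1$ and $B_2$, the first term of (1) has order $\delta^3+\delta\eta^2$. Letting $R\to\infty$ shows that it is equivalent to $\|Lg-g\|^2$.

**Step 3. Variance.** The integrated variance is $n^{-1}(\mathbb E\|H(\cdot,\xi_1)\|^2-\|Lg\|^2)$, and $\|Lg\|=O(1)$. For $y\ge R\delta$, (3) and (4) give
$$\|H(\cdot,y)\|^2=\frac{(1+O(1/R))\int K^2}{s_d^2\,h\,(y\,r_a(y))^{\gamma}}.$$
The region $y\le R\delta$ contributes $O_R(\delta^{-\gamma})$ both to $\mathbb E\|H(\cdot,\xi_1)\|^2$ and to $h^{-1}\int g\,r_a^{-\gamma}$. The latter quantity is at least $c\min(a,1)\delta^{-D}$, which is of larger order than $\delta^{-\gamma}$. This proves (1).

**Step 4. Minimization.** Let $\Omega(a)=\int g\,(a/r_a)^\gamma$. For $a\le1$, it has order $a^{1/2}$ if $d=3$, order $a\log(e/a)$ if $d=4$, and order $a$ if $d\ge5$. For $a\ge1$ it has order 1. By (1),
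$$\operatorname{MISE}_n\asymp\delta^3+\delta(\delta/a)^d+\Omega(a)/(n\delta^D).\tag{7}$$
Choose $\delta_n$ and $a_n=\delta_n^{\gamma/D}$ so that the three terms have the same order. Then $\delta_n^3$, $a_n\delta_n$ and $a_n$ have the orders in the table, and $\delta_n^3=o(n^{-1/D})$.

Now take any sequence with $M=\operatorname{MISE}_n=O(\delta_n^3)$. Lemma E.1 gives $\delta\to0$. Lemma E.2(a) gives $\delta\ge n^{-1/D}$ for large $n$, so $M/\delta\to0$. Then $h/a\to0$ by Lemma E.2(c), and (7) applies. Writing $\delta=u\delta_n$ and $a=wa_n$, we get
$$u^3+u^{d+1}w^{-d}+u^{-D}\,\Omega(wa_n)/\Omega(a_n)\lesssim1 .$$
The first and third terms give $u\lesssim1$ and $w\lesssim1$. Then $\Omega(wa_n)/\Omega(a_n)\gtrsim w$, so $u^{1+1/d}\lesssim w\lesssim u^D$. Since $D>1+1/d$, this forces $u\asymp w\asymp1$, and $M\asymp\delta_n^3$.

For fixed $a$, a vanishing MISE requires $h\to0$ by Lemma E.1. Then (7) has order $\delta^3+1/(n\delta^D)$, which gives the last claim. $\square$

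## B Proof of Theorem 2

In the second case of the theorem, put $j=s^*$. In both cases $g\lesssim\xi^j$ on $\mathbb R_+$, and $\gamma-j\ge(d-1)/6\ge1/3$. Throughout, $n$ is large.

**Step 1. The extrapolation.** We have $\mathbb P(\xi_1\le z)\lesssim z^{j+D}$ and $mz^{j+D}\gtrsim n^{1/2}$. By Bernstein's inequality, with probability at least $1-2e^{-cn^{1/4}}$,
$$|\widehat F-\mathbb P(\xi_1\le z)|\le n^{-1/8}z^{j+D}.$$
On this event $\hat\jmath=j$, and $|\bar g-g|\lesssim n^{-c}\xi^j$ on $[0,x_0]$. Since $\Lambda=n^{o(1)}$, it follows that
$$\|\bar g-g\|_{[0,x_0]}^2\le\frac{p_0}{\ell^2},\qquad\sup_{\xi\ge x_0}\frac{g(\xi)}{n\xi^\gamma}\lesssim\frac{x_0^{j-\gamma}}n\le\frac{p_0}{\Lambda}.\tag{8}$$

Conditionally on the training sample, apply Lemma E.6 with $u=g$ to each function used in step 3 of the algorithm. Let $\mathcal E$ be the event on which all these bounds hold together with the bound on $\widehat F$. The grid has polynomial size, so $\mathbb P(\mathcal E^c)$ decreases faster than any power of $n$. By Lemma E.3, $\mathcal E^c$ contributes $o(1/n)$ to the risk.

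**Step 2. All comparisons are accurate.** Put $Q_\theta=\|u_\theta-g\|^2+\operatorname{pen}(\theta)$ and $S=Q_\theta+Q_{\theta'}$, so that $\|\Delta\|^2\le2S$. We claim that, on $\mathcal E$,
$$\big|T(\theta,\theta')-\|u_\theta-g\|^2+\|u_{\theta'}-g\|^2\big|\le\varepsilon S,\qquad\varepsilon=C/\ell.\tag{9}$$

If one of the two candidates is not flat, then $p_0\le S$. By (8) and Lemma E.6, the error is at most $C\|\Delta\|\sqrt{p_0}\,(\ell^{-1}+\ell^{3/2}\Lambda^{-1/2})$. This gives (9).

Suppose that both are flat, with $\delta\le\delta'$. Then
$$\sup_{\xi\ge x}\frac{g(\xi)}{n\xi^\gamma}\lesssim\frac{\ell^{3\gamma}}{n\delta^\gamma}\le\ell^{3\gamma-3d}S\le\ell^{-5}S,$$
so the error of $\widehat I$ is $O(S/\ell)$. The part of the loss difference omitted from $T$ is $\int_0^x\Delta\,(u_\theta+u_{\theta'}-2g)$. Its absolute value is at most $\|\Delta\|_{[0,x]}\sqrt{2S}$.

On $[0,\delta]$, the function $\Delta$ is uniformly within $\omega_\theta+\omega_{\theta'}$ of a linear combination of $r_a^{-\gamma}$ and $r_{a'}^{-\gamma}$. Since $a,a'\ge\delta/2$, Lemma E.5 gives
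$$\|\Delta\|_{[0,x]}^2\le x\sup_{[0,\delta]}\Delta^2\lesssim\ell^{-3}\big(\|\Delta\|^2+\delta\omega_\theta^2+\delta'\omega_{\theta'}^2\big)\lesssim\ell^{-2}S .$$
This proves (9).

Let $Q_{\min}=\min_\theta Q_\theta$. By (9), the criterion in step 4 is at most $2\varepsilon Q_{\min}$ at a minimizer of $Q$. At $\hat\theta$ it is at least $(1-\varepsilon)Q_{\hat\theta}-(1+\varepsilon)Q_{\min}$. Hence, on $\mathcal E$,
$$Q_{\hat\theta}\le\frac{1+3\varepsilon}{1-\varepsilon}\,Q_{\min}.\tag{10}$$

**Step 3. The penalty of the best candidate is negligible.** We have $\operatorname{MISE}_n\le\operatorname{MISE}_m\le(n/m)\operatorname{MISE}_n$. So Lemma E.3 provides a deterministic $\theta_n\in\Theta_n$ with $M:=\operatorname{MISE}_m(\theta_n)\sim M_n^*$. By Lemma E.1, $M\to0$ and $M\gtrsim n^{-4/5}$. In view of (10), it remains to show that $\mathbb E[\operatorname{pen}(\theta_n)\mathbf 1_{\mathcal E}]=o(M)$. In three cases this already holds for $p_0$:

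- If $j=s^*$, then $p_0=n^{-4/5}/\Lambda=o(M)$.
- If $j$ is a positive integer, Lemma E.2 gives $M\gtrsim\delta^{2j+1}+\delta^{j-\gamma}/n\gtrsim n^{-(2j+1)/(j+D)}=\Lambda p_0$.
- If $j=0$ and $M\ge\Lambda^{-1/2}n^{-1/D}$, then $p_0\le\Lambda^{-1/2}M$.

Suppose finally that $j=0$ and $M<\Lambda^{-1/2}n^{-1/D}$. Lemma E.1 gives $\delta\le n^{-c}$. Lemma E.2(a) gives $\delta\ge n^{-1/D}$, so $M/\delta\le\Lambda^{-1/2}$. By Lemma E.2(c) and (3),
$$(\delta/a)^D\asymp h/a\lesssim\Lambda^{-1/4}.$$
In particular $h\le a$ and $a\ge2\delta$. Lemma E.2(d) now yields
$$\frac1{n\delta^\gamma}\lesssim\frac{\delta M}{\min(a,1)}\lesssim\Lambda^{-1/(4D)}M .$$
Lemmas E.4 and E.1 give $\mathbb E[\delta\omega_{\theta_n}^2]\lesssim M$. Since $\Lambda$ grows faster than any power of $\ell$, we obtain $\mathbb E\,p_{\theta_n}=o(M)$. $\square$

## C Proof of Theorem 3

We use selection by robust tests, following Birgé [2, 3]. Let $f_\theta=u_\theta$ on $(\delta,\infty)$. On $[0,\delta]$, let $f_\theta=u_\theta(0)(a/r_a)^\gamma$ if $h\le a$, and $f_\theta=0$ otherwise. In both cases,
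$$2^{-\gamma}f_\theta(0)\le f_\theta\le f_\theta(0)\quad\text{on }[0,\delta].\tag{11}$$
Define
$$v_\theta=\frac1n+\|f_\theta-u_\theta\|^2+\sup_{\xi\ge\delta/2}\frac{f_\theta(\xi)}{n\xi^\gamma}.$$

**Step 1. Two candidates differ where the noise is small.** Order each pair so that $\delta'\le\delta$. Put $v=\max(v_\theta,v_{\theta'})$, $\Delta=f_\theta-f_{\theta'}$ and $C_1=2\cdot8^\gamma$. Define $y$ by $f_\theta(0)=C_1nvy^\gamma$, and let $x=\max(y,\delta'/2)$.

By (11), $y\le\delta/8$, and both $f_\theta$ and $f_{\theta'}$ are at most $C_1nv\xi^\gamma$ on $[x,\infty)$. Moreover,
$$\|\Delta\|_{[0,x]}\lesssim\|\Delta\|_{[x,2x]}.$$
If $x=\delta'/2$, this is Lemma E.5. If $x=y$, then (11) gives $f_{\theta'}\le2^\gamma nv(2y)^\gamma\le f_\theta/2$ on $[0,2y]$, so $\Delta\asymp f_\theta(0)$ there. In both cases $\phi=\Delta\mathbf 1_{[x,\infty)}$ satisfies $\|\phi\|\gtrsim\|\Delta\|$.

**Step 2. Selection.** Say that $\theta$ beats $\theta'$ if $\widehat I(\phi)>\langle\phi,(f_\theta+f_{\theta'})/2\rangle$, and that $\theta'$ beats $\theta$ otherwise. Note that $\langle\phi,f_\theta-f_{\theta'}\rangle=\|\phi\|^2$.

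Apply Lemma E.6 with $u=f_\theta$ and with $u=f_{\theta'}$. Outside an event that is negligible as in Section B, the following holds for large $n$ and every ordered pair:
$$\|f_\theta-f_{\theta'}\|^2>\ell^4\max\big(v_\theta,v_{\theta'},\|f_\theta-g\|^2\big)\ \Longrightarrow\ \theta\text{ beats }\theta'.\tag{12}$$
Let $\operatorname{crit}(\theta)$ be the largest of $v_\theta$ and the numbers $\ell^{-4}\|f_\theta-f_{\theta'}\|^2$, where $\theta'$ ranges over the candidates that beat $\theta$ and satisfy $\|f_\theta-f_{\theta'}\|^2>\ell^4v_{\theta'}$. Let $\check\theta$ minimize $\operatorname{crit}$.

Fix $\theta$ and put $U=\max(v_\theta,\|f_\theta-g\|^2)$. By (12), $\operatorname{crit}(\theta)\le U$, so $v_{\check\theta}\le\operatorname{crit}(\check\theta)\le U$. If $\|f_{\check\theta}-f_\theta\|^2>\ell^4U$, then $\theta$ would beat $\check\theta$, which would give $\operatorname{crit}(\check\theta)>U$. Therefore
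$$\|u_{\check\theta}-g\|^2\lesssim\ell^4U\lesssim\ell^4\big(v_\theta+\|u_\theta-g\|^2\big).$$

**Step 3. The best candidate.** Take $\theta=\theta_n$ and $M$ as in Section B. It remains to show that $\mathbb Ev_\theta\lesssim M$.

By (6), the supremum in $v_\theta$ is at most $C(nm)^{-1}\sum_iq(\xi_i)$, where the sum runs over the training sample. On $[\delta/2,\delta]$ we use here that $H(0,y)\delta^{-\gamma}\lesssim q(y)$ when $h\le a$. The expectation of this bound is $O(M)$ by Lemma E.1.

If $h\le a$, then $\|f_\theta-u_\theta\|^2\le\delta\omega_\theta^2$, and Lemma E.4 applies. If $h>a$, then $\|f_\theta-u_\theta\|^2\le2\|u_\theta-g\|^2+2\|g\|_{[0,\delta]}^2$. The last term is $O(M)$ in each case:

- If $c_0>0$, Lemma E.2(c) gives $\delta\lesssim M$.
- If $c_0=0<c_1$, Lemma E.2(b) gives $\delta^3\lesssim M$.
- If $c_0=c_1=0$, then $\delta\le2h\le2b$ and Lemma E.1 give $\delta^4\lesssim M$. $\square$

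## D Proof of Theorem 4

### D.1 Reduction to local perturbations

On $\mathcal X^s$, the map $R_n$ is lower semicontinuous by Fatou's lemma. The map $M_n^*$ is an infimum of continuous functions, so it is upper semicontinuous. For $c_n=c_*$ or $c_n=n^\kappa$, the sets
$$F_N=\{g:\ R_n(g)\le c_nM_n^*(g)\text{ for all }n\ge N\}$$
are therefore closed. It suffices to show that no $F_N$ contains a ball around a point $g_0\in\mathcal G_0$.

Fix $\sigma\in(s,s^*)$. We use generators $(1-\pi)g_0+\varphi$, where $\varphi\ge0$ belongs to $C_c^\infty(0,2)$ and $\pi=s_d\int\xi^\gamma\varphi$. Each $\varphi$ will satisfy $|\varphi^{(i)}|\le C_ix^{\sigma-i}$ for all $i$, with some $x=x_n\to0$. These generators thus converge to $g_0$ in $\mathcal X^s$.

For $a\le1$, the transformed density of $g_0$ has a uniformly bounded second derivative and is supported away from 0. Hence, for small $h$,
$$\operatorname{MISE}_n(h,a)\le\big(\|L\varphi-\varphi\|+Ch^2\big)^2+\frac C{nh}+\frac1n\int\|H(\cdot,y)\|^2\varphi(y)s_dy^\gamma dy,\tag{13}$$
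where $C$ depends on $g_0$ but not on $\varphi$.

### D.2 Proof of (ii)

We construct two generators that cannot be reliably distinguished, each of which is extrapolated almost exactly by its own value of $a$.

Take $\sigma<3/2$ close enough to $s$ that there is $\kappa'\in(\kappa,\kappa_{d,\sigma})$. Put
$$\Pi=n^{\kappa'},\quad x=(n\Pi^D)^{-1/(\sigma+D)},\quad a=\Pi x,\quad h=\max(\Pi a,n^{-1/5}).$$
Then $nx^\sigma a^D=1$. Writing $x=n^{-p}$, the condition $\kappa'<\kappa_{d,\sigma}$ is equivalent to $p(2\sigma+1)<4/5$ and $8\kappa'<p(3-2\sigma)$. Consequently
$$1/(nh)\le h^4\le x^{2\sigma+1}.$$

Let $\chi$ be a smooth non-decreasing function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. For $i=1,2$, set
$$\varphi_i^0=x^\sigma a^\gamma r_{ia}^{-\gamma}\,(1-\chi),\qquad\varphi_i=\chi(\cdot/x)\,\varphi_i^0,$$
and let $g_i$ be the generator associated with $\varphi_i$. The derivative bounds hold because the $k$-th derivative of $a^\gamma r_{ia}^{-\gamma}$ is $O(\xi^{-k})$.

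**Step 1. The smallest MISE.** For $g_i$, use the parameters $(h,ia)$. The transformed density of $\varphi_i^0$ is constant for $\xi\le1/2$ and smooth beyond, so $\|L\varphi_i^0-\varphi_i^0\|\lesssim h^2$.

The difference $e=\varphi_i^0-\varphi_i$ satisfies $0\le e\le x^\sigma\mathbf 1_{[0,x]}$. Also $\int_0^2r_a^{-2\gamma}\lesssim\ell a^{1-2\gamma}$. Since $x\le a\le h$,
$$\|e\|^2\le x^{2\sigma+1},\qquad\|Le\|^2\lesssim(x^{\sigma+D}/h)^2\,\ell a^{1-2\gamma}\le\ell x^{2\sigma+1}.$$
The transformed density of $\varphi_i$ is at most $s_dx^\sigma a^\gamma$. So the last term of (13) is at most a constant times
$$\frac{x^\sigma a^\gamma}{nh}\,\ell a^{1-2\gamma}=\frac{\ell x^{2\sigma}a^2}h\le\ell x^{2\sigma+1}.$$
Thus $M_n^*(g_i)\lesssim\ell x^{2\sigma+1}$.

**Step 2. The risk of any estimator.** Integrating over $[a,2a]$ gives $\|g_1-g_2\|^2\gtrsim x^{2\sigma}a=\Pi x^{2\sigma+1}$. The total variation distance between the two laws of one observation is at most
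$$s_dx^\sigma a^\gamma\int_0^\infty(\psi_a'-\psi_{2a}')=s_dx^\sigma a^D=s_d/n .$$
Le Cam's two-point bound yields
$$\max_iR_n(g_i)\ge\tfrac14(1-s_d/n)^n\|g_1-g_2\|^2\gtrsim\Pi x^{2\sigma+1}.$$
Since $\Pi/(\ell n^\kappa)\to\infty$, one of the $g_i$ lies outside $F_N$ for large $n$. This proves (ii).

### D.3 Proof of (i)

By (ii) we may assume $s\ge3/2$. Then $d\ge8$ and $\sigma+D>5$. Put $x=n^{-1/(\sigma+D)}$ and $h=n^{-1/5}=o(x)$.

Fix a generator $G\in C_c^\infty(1,2)$. For $\lambda>0$, let $\varphi_\lambda=\lambda x^\sigma G(\cdot/x)$, which has mass $\pi=\lambda/n$, and let $g_\lambda$ be the associated generator. Put $E_n=\|\varphi_1\|^2=x^{2\sigma+1}\|G\|^2$. By (2), $n^{-4/5}=o(E_n)$.

**Step 1. The smallest MISE.** For $\beta>0$, define $a$ by $Da^\gamma h=\beta x^D$. Then $a\to0$ and $a/x\to\infty$. Consequently
$$x^DH(xu,xv)\to H^\beta(u,v):=\frac D{s_d}\big[K_\beta(u^D-v^D)+K_\beta(u^D+v^D)\big],$$
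uniformly for $u\ge0$ and $v\in[1,2]$, with supports that remain bounded. Let $L^\beta$ be the operator built from $H^\beta$ as $L$ is from $H$. By (13),
$$\limsup_n\frac{M_n^*(g_\lambda)}{E_n}\le\frac{\lambda^2\|L^\beta G-G\|^2+\lambda\sup_{v\in[1,2]}\|H^\beta(\cdot,v)\|^2}{\|G\|^2}.$$
As $\beta\to\infty$, the supremum is $O(\beta^{1/D-2})$, and hence $\|L^\beta G\|\to0$. As $\beta\to0$, we have $L^\beta G\to G$ in $L^2$. So, for some $C_2=C_2(d,K)$,
$$\limsup_n\frac{M_n^*(g_\lambda)}{E_n}\le J(\lambda):=\min\big(\lambda^2,\ \lambda^2/4+C_2\lambda\big).$$

**Step 2. A Poisson limit.** Suppose that $F_N$, defined with a constant $c_n=c$, contains a ball around $g_0$. For large $n$, the supports of $g_0$ and $\varphi_1$ are disjoint. Then $\tau=\langle\widetilde g_n,\varphi_1\rangle/E_n$ satisfies $\|\widetilde g_n-g_\lambda\|^2\ge E_n(\tau-\lambda)^2$.

The number $Y_n$ of observations in $[x,2x]$ is sufficient for $\lambda$, and it is binomial with parameters $(n,\lambda/n)$. Put $t_n(k)=\mathbb E[\tau\mid Y_n=k]$. Jensen's inequality gives
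$$\limsup_n\mathbb E(t_n(Y_n)-\lambda)^2\le cJ(\lambda)\quad\text{for every }\lambda>0.$$
Taking $\lambda=1$ shows that each sequence $t_n(k)$ is eventually bounded. A diagonal extraction and Fatou's lemma produce $t:\mathbb N\to\mathbb R$ such that
$$\mathbb E(t(Y)-\lambda)^2\le cJ(\lambda)\quad\text{for all }\lambda>0,\qquad Y\sim\text{Poisson}(\lambda).\tag{14}$$

**Step 3. Inequality (14) is impossible for some $c>1$.** Otherwise, the same extraction as $c\downarrow1$ gives a solution $t$ with $c=1$. It is not identically zero, because $J(\lambda)<\lambda^2$ for large $\lambda$. We now use the classical admissibility argument for the zero estimator.

Let $k$ be the first index with $t(k)\ne0$. Since $J(\lambda)\le\lambda^2$,
$$\mathbb Et(Y)^2\le2\lambda\,\mathbb Et(Y)\le2\lambda\big(\mathbb Et(Y)^2\ \mathbb P(Y\ge k)\big)^{1/2}.$$
Hence $t(k)^2\,\mathbb P(Y=k)\le4\lambda^2\,\mathbb P(Y\ge k)$. This fails as $\lambda\to0$.

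So (14) has no solution for some $c=c_*>1$ that depends only on $C_2$. This proves (i). $\square$

## E Technical results

In this section, $g$ is a bounded generator and $M=\operatorname{MISE}_n(h,a)$. Any $u\ge0$ with $s_d\int\xi^\gamma u=1$ satisfies
$$\|u\|_{[Z,\infty)}^2\le s_d^{-1}Z^{-\gamma}\sup_{[Z,\infty)}u.\tag{15}$$
In particular, $g\in L^2$.

### E.1 Lower bounds on the MISE and discretization

The first lemma is a version, uniform in $a$, of the classical rate barrier for nonnegative kernels; compare [7].

**Lemma E.1.** *We have $M_n^*\to0$. If $M$ is below a constant depending on $g$, then $M\gtrsim b^4+V$ and $V\gtrsim1/(nb)$. In particular, $M_n^*\gtrsim n^{-4/5}$.*

*Proof.* Take $a=1$ and let $h\to0$. Then $Lg\to g$ almost everywhere, and $Lg\le2^\gamma\sup g$. With (15), this gives $\|Lg-g\|\to0$. For fixed $h$, the integrated variance is $O(1/n)$. Hence $M_n^*\to0$.

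Let $S=\psi_a(\xi_1)/\psi_a(1)$. By (3), $S\le\max(1,\xi_1^D)$, so the laws of $S$ are tight uniformly in $a$. Also $\psi_a(\xi)/\psi_a(1)\ge\xi$ for $\xi\ge1$. For a bounded even $\varphi$ with compact support, Cauchy–Schwarz therefore gives
$$|\mathbb E\varphi(S+bW)-\mathbb E\varphi(S)|=\Big|\int\varphi\Big(\frac{\psi_a}{\psi_a(1)}\Big)(Lg-g)\,s_d\xi^\gamma d\xi\Big|\le C_\varphi M^{1/2}.\tag{16}$$

Fix an even $\chi\in C_c^\infty(\mathbb R)$ with $\chi''=-1$ on $[-1/2,1/2]$. Choose $T_0$ such that $\mathbb P(S>T_0)\le1/(4\sup|\chi''|)$ for all $a$. For small $M$, (16) with $\varphi=\mathbf 1_{[-T_0,T_0]}$ forces $b\le b_0:=4T_0K(0)$.

Now take $\varphi=\chi(\cdot/T)$ with $T=2(T_0+b_0)$. Taylor's formula gives
$$\mathbb E\varphi(S+bW)-\mathbb E\varphi(S)\le-b^2\,\mathbb EW^2/(4T^2).$$
Thus $b^4\lesssim M$, and both $b$ and $\delta$ are small.

Next, $\psi_a(1)\le r_a(1)^{-\gamma}$ and $r_a(\xi)\le\max(1,\xi)\,r_a(1)$. So (5) gives $nV\gtrsim1/b$. Finally, (6) gives $nM\ge cnV-(\|g\|+M^{1/2})^2$. Since $nV$ is large, $M\gtrsim V$. $\square$

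**Lemma E.2.** *Let $g(\xi)=c_0\xi^j(1+O(\xi^\alpha))$ as $\xi\to0$, with $c_0,\alpha>0$ and an integer $j\ge0$. If $M$ is small enough, then:*

*(a) $M\gtrsim\delta^{j-\gamma}/n$;*

*(b) $M\gtrsim\delta^{2j+1}$ if $j\ge1$;*

*(c) $h/(a+h)\lesssim\delta^\alpha+(M/\delta)^{1/2}$ if $j=0$;*

*(d) $M\gtrsim\min(a,1)/(n\delta^D)$ if $j=0$ and $a\ge2\delta$.*

*Proof.* By Lemma E.1, $\delta$ is small and $M\gtrsim V$. For (a), restrict the integral in (5) to $[\delta,2\delta]$ and use (3). For (d), restrict it to $[\delta,\min(a,c)]$.

For (b), take a small fixed $\varepsilon$. Since $K(0)>0$, (3) gives $H(\xi,y)\gtrsim\delta^{-D}$ for $\xi,y\le\varepsilon\delta$. Hence $Lg\ge c\delta^j$ on $[0,\varepsilon\delta]$. For a smaller fixed $\varepsilon'$, we have $g\le c\delta^j/2$ on $[0,\varepsilon'\delta]$. Integrating the squared bias there gives (b).

For (c), let $\zeta(t)=(a+t)^\gamma-a^\gamma\asymp t(a+t)^{\gamma-1}$. For $\xi\le\varepsilon\delta$ we have $t=\psi_a(\xi)\le\varepsilon h$, and
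$$(a+t)^\gamma(Lg-g)(\xi)=c_0\big[\mathbb E\zeta(|t+hW|)-\zeta(t)\big]+O\big(\delta^\alpha(a+h)^\gamma\big).$$
Since $W$ has a bounded density, $\mathbb E\zeta(|t+hW|)\gtrsim\zeta(h)$. On the other hand, $\zeta(t)\lesssim\varepsilon^{1/2}\zeta(h)$. For a small fixed $\varepsilon$, it follows that $|Lg-g|\ge ch/(a+h)-C\delta^\alpha$ on $[0,\varepsilon\delta]$. This gives (c). $\square$

**Lemma E.3.** *If $\nu=\nu(d)$ is large enough, then $\min_{\Theta_n}\operatorname{MISE}_n\sim M_n^*$. Moreover, $\|u_\theta-g\|\le n^C$ for all $\theta\in\Theta_n$ and all samples.*

*Proof.* The last claim follows from $u_\theta\lesssim1/(ha^\gamma)$ and (15).

By Lemma E.1, near-minimizers of the MISE have $1/n\le b\le1$. For such a $\theta$, let $a'$ be the grid value closest to $a$ on the logarithmic scale. Let $b'$ be a grid value in $[b-2A^{-1/2},b-A^{-1/2}]$. Denote the two estimators by $u$ and $u'$. Since $M_n^*\gtrsim n^{-4/5}$, it suffices to prove that, for every sample,
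$$\|u'-g\|\le(1+1/n)\|u-g\|+C/n.\tag{17}$$

Put $Z=n^6$, $\Psi_a=\psi_a/\psi_a(1)$ and $w_a=r_a^{-\gamma}/\psi_a(1)\le D\max(1,\xi^{-\gamma})$. Then
$$H(\xi,y)=s_d^{-1}w_a(\xi)\sum_\pm K_b\big(\Psi_a(\xi)\pm\Psi_a(y)\big).$$
This vanishes for $\xi\le Z$ and $y>Z+1$, because $\Psi_a'\ge1$ on $[1,\infty)$. There are three cases for $a$:

- Within the range of the grid, $r_{a'}/r_a=1+O(1/A)$.
- Above it, $r_a/a$ and $r_{a'}/a'$ are $1+O(Z/A)$ on $[0,Z+1]$.
- Below it, $\xi\le r_a\le r_{a'}\le\xi+O(1/A)$.

In each case the following hold with $\eta=n^{C}/A$, where the exponents $C$ depend only on $d$:

- $|\Psi_{a'}-\Psi_a|\le\eta$ on $[0,Z+1]$;
- $|w_{a'}-w_a|\le\eta$ on $[1/Z,Z]$;
- $w_{a'}\le(1+\eta)w_a$ on $[0,1/Z]$.

On $[Z,\infty)$, the norms of $u'$ and $g$ are $O(1/n)$ by (15). On $[1/Z,Z]$, the Lipschitz property of $K$ gives $|u'-u|\le n^CA^{-1/2}$.

On $[0,1/Z]$, let $v$ and $v'$ be the absolute values of corresponding arguments of $K$. Fix $v_0>0$ with $K(v_0)>0$. If $v\le v_0$, then $K(v')\le(1+n^CA^{-1/2})K(v)$. If $v>v_0$, then $v'\ge(bv-\eta)/b'\ge v$ for large $\nu$, so $K(v')\le K(v)$. Hence $0\le u'\le(1+n^CA^{-1/2})u$ on this interval, where the norm of $g$ is $O(1/n)$.

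Taking $\nu$ large gives (17). $\square$

### E.2 The estimator near the center

The next lemma says that a small MISE forces the estimator to be close to a multiple of $r_a^{-\gamma}$ on the central window, however rough $g$ is.

**Lemma E.4.** *If $h\le a$, then $\mathbb E[\delta\omega_\theta^2]\lesssim\|Lg-g\|^2+V$.*

*Proof.* Write $u_\theta=s_d^{-1}r_a^{-\gamma}\,\widehat\rho\circ\psi_a$, so that $\omega_\theta\le s_d^{-1}a^{-\gamma}\sup_{[0,h]}|\widehat\rho-\widehat\rho(0)|$. By (3), $ha^\gamma\asymp\delta^D$.

For the centered part $Z=\widehat\rho-\mathbb E\widehat\rho$, the Lipschitz property of $K$ gives
$$\mathbb E\sup_{[0,h]}|Z-Z(0)|^2\le h\int_0^h\mathbb EZ'^2\lesssim\frac{\mathbb P(\xi_1\le2\delta)}{nh^2}.$$
Multiplied by $\delta a^{-2\gamma}$, this is $O(V)$, because $q\asymp\delta/(ha^\gamma)^2$ on $[0,2\delta]$.

For the mean, let $\varrho=\rho(h\,\cdot)$ and $B=K*\varrho-\varrho$. For $u\in[0,1]$, define $G_u$ through its Fourier transform:
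$$\mathcal FG_u(\zeta)=\mathcal FK(\zeta)\,\frac{1-\cos u\zeta}{1-\mathcal FK(\zeta)} .$$
The denominator vanishes only at 0, where it has a double zero, and it tends to 1 at infinity. So the fraction has bounded derivatives of every order, uniformly in $u$. All derivatives of $\mathcal FK$ are in $L^2$. By Plancherel's theorem, $\int G_u^2(1+|w|)^{2\gamma}dw\le C$.

Moreover, $K*G_u-G_u=\frac12K(\cdot-u)+\frac12K(\cdot+u)-K$, so $G_u$ is bounded. Since $\varrho$ is even and integrable,
$$|K*\varrho(u)-K*\varrho(0)|^2=\Big|\int G_uB\Big|^2\lesssim\int_0^\infty\frac{B(w)^2}{(1+w)^{2\gamma}}\,dw .$$
At $t=hw$ we have $r_a\le a(1+w)$ and $\xi\le\delta(1+w)$. By (4), the last integral is therefore at most $C(a\delta)^\gamma h^{-1}\|Lg-g\|^2$. Multiplying by $\delta a^{-2\gamma}$ completes the proof. $\square$

**Lemma E.5.** *Let $a,a'\ge z/2>0$. Every linear combination $w$ of $r_a^{-\gamma}$ and $r_{a'}^{-\gamma}$ satisfies $z\sup_{[0,z]}w^2\le C\|w\|_{[z/2,z]}^2$, with $C=C(d)$.*

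*Proof.* By scaling, assume $z=1$. Then $r_a$ and $r_{a'}$ vary by bounded factors on $[0,1]$. In the variable $y=\xi^D$, we can write $F:=r_a^\gamma w=c_1+c_2Q$, where
$$Q=\Big(\frac{a^D+y}{a'^D+y}\Big)^{\gamma/D},\qquad Q'=\frac{\gamma\,(a'^D-a^D)\,Q}{D(a^D+y)(a'^D+y)} .$$
Thus $F'$ has constant sign, and $\max|F'|\le C\min|F'|$ on $[0,1]$. On $[2^{-D},1]$, both $\min|F'|$ and $\min|F|$ are bounded by a constant times the $L^2$ norm of $F$ on that interval. The same is therefore true of $\sup_{[0,1]}|F|$. $\square$

### E.3 Estimation of inner products

**Lemma E.6.** *Let $\phi,u\in L^2$ and $v>0$ be non-random, with $0\le u\le nv\xi^\gamma$ on $\{\phi\ne0\}$. With probability at least $1-e^{-\ell^2/4}$,*
$$|\widehat I(\phi)-\langle\phi,g\rangle|\le C(d)\,\ell^{3/2}\,\|\phi\|\,\big(v+\|g-u\|^2\big)^{1/2}.$$

*Proof.* Put $\tau^2=2v+32s_d\|g-u\|^2$ and $S=\{\phi\ne0,\ g>n\tau^2\xi^\gamma\}$. On $S$ we have $g\ge2u$, so $\int_Sg^2\le4\|g-u\|^2$. Consequently
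$$\Big|\int_S\phi g\Big|\le2\|\phi\|\,\|g-u\|,\qquad\mathbb P(\xi_1\in S)\le\frac{s_d}{n\tau^2}\int_Sg^2\le\frac1{8n}.$$

The variable $(\phi\mathbf 1_{S^c})(\xi_1)/(s_d\xi_1^\gamma)$ has mean $\int_{S^c}\phi g$ and second moment at most $n\tau^2\|\phi\|^2/s_d$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ a given block avoids $S$ and has its average within $C\ell^{3/2}\tau\|\phi\|$ of that mean. By Hoeffding's inequality, a majority of the blocks do so with probability at least $1-e^{-\ell^2/4}$. $\square$
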